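# The Minimax Regret of Adapting to Shifting Intent

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine must notice when the best result for a query changes. In the eventful bandit problem of Syed, Slivkins and Mishra, an unknown concept from a class $\mathcal F$ announces such changes through side information. For $n$ arms, $T$ rounds and $k\ge1$ well-separated changes, they obtain regret $O\big((\frac{k+d_{\mathcal F}}{\Delta}+\frac{k}{\epsilon^2})\,n\log T\big)$, where $\Delta$ is the minimum gap, $\epsilon\ge\Delta$ the minimum shift, and $d_{\mathcal F}$ the diameter of the class. Under the same hypotheses we obtain $O\big((\frac k\Delta+\frac{d_{\mathcal F}}\epsilon)\,n\log T\big)$, which is optimal for long horizons. We then allow changes that are small, close together and imperfectly announced, and determine the minimax regret up to a factor $O(\log^{5/2}T)$ for every class with an always-negative context. In particular, Littlestone dimension $\ell$ and $m$ unannounced changes permit regret $\tilde O\big(kn/\Delta+\sqrt{n(\ell+m+1)T}\big)$, even when the diameter is infinite.

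## 1 Introduction

The result that users want for a query can change overnight. A search engine that relies on clicks alone must keep displaying inferior results in case one of them has improved. Signals such as query volume can tell it when exploration is worthwhile, but it has to learn what those signals mean.

Syed, Slivkins and Mishra [1] model this as a bandit problem in which each round has a *context*. An unknown concept $f\in\mathcal F$ is positive exactly at the *events*, the rounds in which the click probabilities change. Their main guarantee, for $k\ge1$ events, is regret

$$O\Big(\Big(\frac{k+d_{\mathcal F}}{\Delta}+\frac{k}{\epsilon^2}\Big)\,n\log T\Big).\tag{1}$$

It requires each event to make some optimal arm $\epsilon$-suboptimal, and it requires events to be $\Omega(n\epsilon^{-2}\log T)$ rounds apart. Their classifier is *safe*: it never misses an event. The price of safety is the diameter $d_{\mathcal F}$, which for hyperplanes is exponential in the dimension. They ask whether one can do better by recovering from missed events, and whether an imperfect concept can be used.

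Our goal is to find the optimal regret, both with and without these assumptions.

**Contributions.** First, under the hypotheses of (1) we prove the bound

$$O\Big(\Big(\frac{k}{\Delta}+\frac{d_{\mathcal F}}{\epsilon}\Big)\,n\log T\Big).\tag{2}$$

The term $k/\epsilon^2$ disappears, and the diameter is no longer multiplied by $1/\Delta$. A matching lower bound holds for long horizons (Theorems 3 and 5).

Second, we drop the assumptions on shift and spacing. We require only that some concept is positive in at most $k$ rounds and misses at most $m$ events. We define a combinatorial quantity $D(w)$, which measures how many positive predictions are needed when $w$ events may be missed. The minimax regret is then

$$\Phi=\min_{w\ge0}\Big\{D(w)\,\frac n\Delta+\sqrt{nwT}\Big\}\tag{3}$$

up to a factor $O(\log^{5/2}T)$ (Theorems 4 and 6). Safe classification is the case $w=0$. One algorithm attains all the terms with $w\ge1$ without knowing $k$, $m$ or $\Delta$.

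Third, the same algorithm has regret $\tilde O\big(kn/\Delta+\sqrt{n(\ell+m+1)T}\big)$ for a class of Littlestone dimension $\ell$. This can be polynomially smaller than the earlier bounds, even under the hypotheses of (1). For example, take hyperplanes with margin $1/4$ in dimension a large multiple of $\log T$, with $k=\sqrt T$ and constant $n$ and $\Delta$. Then (1) exceeds $T$, algorithms that ignore contexts guarantee $\tilde O(T^{3/4})$, and our bound is $\tilde O(\sqrt T)$.

The lower bounds assume an always-negative context, as does the construction in [1]. Our results concern regret only: the general algorithm need not be computationally efficient.

## 2 Related Work

To our knowledge, (1) is the best previous bound that uses contexts to predict events. Without contexts, the minimax regret for $k$ events is $\tilde\Theta(\sqrt{nkT})$. It is attained by EXP3.S [3] for known $k$, and by [5, 6] for unknown $k$. Suk and Kpotufe [7] count only significant changes, and Zhang [8] treats oblivious adversarial losses. A single event forces regret $\Omega(\sqrt T)$ even with constant gaps [1, 4]. Logarithmic bounds therefore need more structure, such as changes that affect all arms [9].

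The closest work in technique is on *apple tasting*, where a classifier sees the label only after a positive prediction. Helmbold, Littlestone and Long [10] introduced the use of random tasting together with a trade-off between false positives and false negatives. Raman et al. [11] described that trade-off by unbalanced trees and derived a trichotomy of rates. Our quantity $D(w)$, its prediction rule and Corollary 1 are modeled on these papers. Their algorithms need labels, which are unavailable here. Two nearby events can cancel unnoticed, and a detected event is located only within a long interval.

We also borrow random exploration at several scales [5, 6], minimizing a confidence bound over windows [15], weighted majority [13], and the construction of experts by guessing a learner's mistakes [14]. The proof of (2) keeps the safe classifier of [1] and its comparison of good and bad arm sets. It changes how tests are run and how their outcomes are used.

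## 3 Problem Formulation and Preliminaries

There are $n\ge2$ arms and $T\ge n$ rounds. An *instance* is a sequence of contexts $x_t\in\mathcal X$ and vectors $p_t\in[0,1]^n$, fixed in advance. In round $t$ the algorithm sees $x_t$, plays an arm $i_t$, and receives an independent click with probability $p_t(i_t)$. An *event* is a round $t\ge2$ with $p_t\ne p_{t-1}$. An interval of rounds is *stationary* if $p_t$ is constant on it.

Let $p_t^*=\max_ip_t(i)$, and call $\Delta_t(i)=p_t^*-p_t(i)$ the *gap* of arm $i$. Throughout, $\Delta\in(0,1]$ is a lower bound on all nonzero gaps. Several arms may be optimal. Define

$$R=\mathbb E\sum_t\Delta_t(i_t),\qquad R^\gamma=\mathbb E\sum_t\Delta_t(i_t)\,\mathbf 1\{\Delta_t(i_t)\ge\gamma\}.$$

The *regret* $R$ equals $R^\Delta$, and $R\le R^\gamma+\gamma T$ for every $\gamma>0$.

A *concept* is a map $f:\mathcal X\to\{-1,+1,\mathtt{null}\}$. It *fires* in round $t$ if $f(x_t)=+1$. The algorithm knows $n$, $T$ and a nonempty class $\mathcal F$ of concepts. The *diameter* $d_{\mathcal F}$ is the supremum of the lengths of sequences $y_1,y_2,\dots$ such that, for each $j$, some $f_j\in\mathcal F$ is $+1$ on $y_j$ and $-1$ on all earlier terms. A context is *neutral* if every concept is $-1$ on it.

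**Definition 1.** For $0\le k,m\le T$, an instance is a *$(k,m)$-instance* if some $f\in\mathcal F$ is non-null on all its contexts, fires at most $k$ times, and fires at all but at most $m$ events.

**Definition 2.** Let $\epsilon\in(0,1]$, $\Lambda=3\ln T$ and $L=2n\lceil65\Lambda/\epsilon^2\rceil$. A $(k,0)$-instance is *$\epsilon$-regular* if:

- its concept fires exactly at the events;
- at each event $t$, some arm that was optimal in round $t-1$ has gap at least $\epsilon$;
- any two events are at least $2L$ rounds apart.

Regular instances are the setting of (1), where the constant in $L$ is left unspecified. A shift is itself a nonzero gap, so if $\epsilon<\Delta$ then an $\epsilon$-regular instance is also $\Delta$-regular. We therefore compare bounds for $\Delta\le\epsilon$.

We write $r(N)=\sqrt{\Lambda/N}$, with $r(0)=\infty$. Hidden constants are absolute unless stated otherwise. We use two standard algorithms.

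- UCB1 has regret $O(\frac n\Delta\log T)$ over $T$ stationary rounds [2].
- EXP3.S, tuned for $N$ rounds and one switch, has expected regret $O(\sqrt{nN\log(nN)})$ against any arm sequence with at most one switch, on any fixed table of rewards in $[0,1]$ [3].

## 4 Bandit with a Pool of Classifiers

A *classifier* is a deterministic rule that decides from $x_1,\dots,x_t$ whether to fire in round $t$. It *covers* an instance if it fires at every event. A *pool* is a finite set of classifiers with positive weights $\pi(c)$ of total at most $1$. Our meta-algorithm, BWP ("Bandit with Pool"), needs only one member of the pool to cover the instance. Pools are constructed in Section 5.

### 4.1 The meta-algorithm

**Confidence bounds.** Suppose arm $i$ was played $N\ge1$ times in an interval $I$, with average click $\mu$. Its *confidence interval for $I$* is $[\mu-r(N),\mu+r(N)]$. Let $C_{s,t}(i)$ be the intersection of $[0,1]$ with these confidence intervals over all $I\subseteq[s,t)$. When it is nonempty, let $U_{s,t}(i)=\max C_{s,t}(i)$.

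Set $\tau_1=1$. Before round $t\ge2$, if $C_{\tau_{t-1},t}(i)$ is empty for some arm, *restart* by setting $\tau_t=t$. Otherwise set $\tau_t=\tau_{t-1}$. Thus $C_{s,t}(i)$ is nonempty whenever $\tau_t\le s\le t$. Put

$$u_t=\max_iU_{\tau_t,t}(i).$$

**Levels.** Let

$$J=\lceil\log_2T\rceil,\qquad g_j=2^{-j-1},\qquad M_j=\lceil10\Lambda/g_j^2\rceil,\qquad L_j=JnM_j.$$

There is a *level* for every $j\ge1$ with $L_j\le T$, and all such $j$ are at most $J$. Level $j$ *owns* the rounds congruent to $j$ modulo $J$. It divides time into $K_j=\lceil T/L_j\rceil$ *blocks* of length $L_j$, the last possibly shorter. It owns $nM_j$ rounds of each full block. Before each block it decides whether to *probe* that block.

**Choice of arm.** If the owner of round $t$ is probing its current block, and that block began in round $s$, put $\sigma_t=\max(s,\tau_t)$. In all other rounds put $\sigma_t=\tau_t$. Play an arm maximizing $U_{\sigma_t,t}(i)$.

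**Choice of probes.** For a block $B$, let $v(B)$ be the largest left endpoint of a confidence interval, over all arms and all $I\subseteq B$. Each level groups its blocks into *stages* and runs its own copy of Algorithm 1.

> **Algorithm 1** (one level, with $g=g_j$ and $K=K_j$).
>
> Set $\rho=K^{-1/2}$, weights $W=\pi$, and $Z=0$. Begin a stage. For each block $B$, with first round $s$:
>
> 1. If $B$ is first in its stage, probe it. Otherwise probe it with probability $\rho$, using a fresh coin.
> 2. When $B$ ends, let $F$ be the set of classifiers that have fired during the stage.
> 3. (*Alarm.*) If $F$ has at least half the total weight, multiply its weights by $e^{-\rho}$, add $1$ to $Z$, and begin a new stage.
> 4. (*Report.*) Otherwise, if $B$ was probed, is not first in its stage, and has $v(B)>u_s+g$, set all weights outside $F$ to zero, add $1/\rho$ to $Z$, and begin a new stage.
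> 5. If $Z>\rho K$, set $\rho\leftarrow\min(1,2\rho)$, $W\leftarrow\pi$ and $Z\leftarrow0$.

### 4.2 Provable guarantees

**Theorem 1.** *Suppose a classifier $c$ in the pool covers the instance and fires at most $q$ times. Let $\lambda=1+\ln(1/\pi(c))$. Then for every $\gamma>0$, BWP satisfies*

$$R^\gamma=O\Big(\Big(\frac{(q+1)n}{\gamma}+\sqrt{\lambda nT}\Big)\log^2T\Big).$$

*Remark.* The algorithm knows none of $c$, $q$, $\gamma$. The number of events does not enter the square-root term, which is the cost of learning which classifier to trust.

*Overview of the proof.* A missed event is harmful when the true optimum exceeds the optimistic estimate $u_t$. If it does so by more than $2g_j$, a probe at level $j$ reveals this. A report proves that the stage contained an event, so it removes half the weight without harming $c$. An alarm may harm $c$, but only by a factor $e^{-\rho}$. Taking this penalty equal to the probing rate lets one potential bound both the number of alarms and the time spent waiting for reports.

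*Full proof.* **Step 1: the clean event.** Fix an arm $i$, a round $s$ and a number $N\le T$. Sum the click minus $p_t(i)$ over the first $N$ plays of $i$ from round $s$ on. By the Azuma–Hoeffding inequality, the probability that these plays exist and the sum exceeds $\sqrt{N\Lambda}$ in absolute value is at most $2T^{-6}$.

Hence, with probability at least $1-2T^{-3}$, every confidence interval for a stationary interval contains the arm's mean. Call this event $\mathcal G$. Its complement contributes at most $1$ to the regret. All pathwise statements below are made on $\mathcal G$, and all expected counts include its indicator.

If $[s,t]$ is stationary, then $U_{s,t}(i)\ge p_t(i)$. A restart at $t$ shows that $[\tau_{t-1},t)$ is not stationary. These intervals are disjoint, so there are at most $q$ restarts. Cutting time just before each event and each restart gives at most $2q+1$ *pieces*. Within a piece, $p_t$ and $\tau_t$ are constant, so the *deficit* $\phi_t=p_t^*-u_t$ is nondecreasing.

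In Steps 2–4 we fix a level and drop the index $j$.

**Step 2: probes estimate the optimum.** We claim that a full, stationary, probed block $B$ with optimum $p^*$ has

$$p^*-g\le v(B)\le p^*.\tag{4}$$

The upper bound holds for any stationary block. For the lower bound, note that at most one restart occurs in $B$. So on the $nM$ owned rounds, $\sigma_t$ takes at most two values, both in $B$. Some arm $i$ is therefore played in at least $M/2$ owned rounds with the same value $\sigma$. Let $t$ be the last of them.

Arm $i$ has $N\ge M/2-1\ge4\Lambda/g^2$ plays in $[\sigma,t)$. It maximizes $U_{\sigma,t}$, so $U_{\sigma,t}(i)\ge p^*$. Its confidence interval for $[\sigma,t)$ thus has left endpoint at least $p^*-2r(N)\ge p^*-g$. This proves (4).

**Step 3: reports are sound.** Suppose a stationary stage ends in a report at a block $B$ with first round $s$. Let $B_0$ be the first block of the stage. It is full and was probed.

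If $\tau_s$ lies in the stage, then $u_s\ge p^*$. Otherwise $B_0\subseteq[\tau_s,s)$, so for some arm $i$ the nonempty set $C_{\tau_s,s}(i)$ lies inside the confidence interval that defines $v(B_0)$. Then $u_s\ge p^*-g$ by (4). In both cases $v(B)\le p^*\le u_s+g$, which contradicts the report.

So every stage that ends in a report contains an event, and $c\in F$ at each report.

Call the period during which a given rate $\rho$ is used a *run*. Throughout a run, $W(c)\ge\pi(c)e^{-\rho q}$. An alarm multiplies the total weight by at most $(1+e^{-\rho})/2\le e^{-\rho/4}$. A report multiplies it by at most $1/2\le e^{-1/4}$. The total weight is therefore at most $e^{-\rho Z/4}$, which gives

$$Z\le4q+4\lambda/\rho.\tag{5}$$

**Step 4: counting blocks.** Let $Q=q+\sqrt{\lambda K}$. Call a block *exposed* if it is full and stationary and $\phi_s>2g$ in its first round $s$. We claim that

$$\mathbb E[\#\text{probed blocks}]=O(Q),\qquad\mathbb E[\#\text{exposed blocks}]=O(Q).\tag{6}$$

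The initial rate has $\rho K=\sqrt K\le Q$. If line 5 ends a run, then (5) gives $\rho K<\max(8q,\sqrt{8\lambda K})\le8Q$. Line 5 never ends a run with $\rho=1$, since then $Z\le K$. So the runs have distinct rates, all in the deterministic set of numbers $\min(1,2^hK^{-1/2})$, $h\ge0$, that are at most $16Q/K$. The sum of $\rho K$ over this set is $O(Q)$. It suffices to bound both expectations by $O(\rho K)$ for the run with a given rate $\rho$.

Since $\rho^2K\ge1$, throughout the run $Z\le\rho K+1/\rho\le2\rho K$. The run therefore has at most $3\rho K$ stages and at most $2\rho^2K$ reports. Its coins produce at most $\rho K$ probes in expectation. This proves the first bound.

At most $6\rho K$ blocks of the run begin a stage or end in an alarm. Call its other exposed blocks *open*. Whether a block is open is determined before its coin is tossed. Indeed, the instance is fixed, the classifiers depend only on contexts, and $u_s$, the weights and the start of the stage are already determined. So the coins of the open blocks form an initial segment of an i.i.d. Bernoulli$(\rho)$ sequence.

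By (4), a probed open block has $v(B)\ge p^*-g>u_s+g$, so it produces a report. The number of open blocks is thus at most the waiting time for $\lfloor2\rho^2K\rfloor+1$ successes. Its mean is at most $3\rho K$, which proves (6).

**Step 5: two types of rounds.** Let $b_t$ be the first round of the piece containing $t$. Let $N_t$ be the number of plays of $i_t$ in $[\max(\sigma_t,b_t),t)$. Since $\sigma_t\ge\tau_t$,

$$u_t\le U_{\sigma_t,t}(i_t)\le p_t(i_t)+2r(N_t).$$

Hence $\Delta_t(i_t)\le\phi_t+2r(N_t)$. Consider only rounds with $\Delta_t(i_t)\ge\gamma$. Such a round has *type I* if $\Delta_t(i_t)\le4r(N_t)$. Otherwise it has *type II*, and then $\Delta_t(i_t)\le2\phi_t$.

For both types we use $Q_j=q+\sqrt{\lambda K_j}$ and the following consequence of $K_j\le2T/L_j$:

$$\sqrt{\lambda K_j}\;\frac{n\Lambda}{g_j}\le\sqrt{\lambda nT\Lambda/J}.\tag{7}$$

*Type I.* Group the rounds with $\sigma_t\le b_t$ by piece. If $\sigma_t>b_t$, then $\sigma_t$ is the first round of a block probed by the owner of $t$. Group these rounds by that level and block.

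Each group lies in one piece and has a common value of $\max(\sigma_t,b_t)$. Within a group, the plays of an arm with gap $\delta$ have distinct counts $N_t\le16\Lambda/\delta^2$, so they cost at most $17\Lambda/\delta$. Every group therefore costs $O(n\Lambda/\gamma)$.

A group from level $j$ also costs $O(n\Lambda/g_j)$. It has at most $nM_j$ rounds, so gaps below $g_j$ contribute at most $nM_jg_j$, and each larger gap contributes at most $17\Lambda/g_j$. By (6) and (7), the expected cost of type I is

$$O\Big(\frac{(q+1)n\Lambda}{\gamma}+\sum_j\frac{Q_jn\Lambda}{\max(\gamma,g_j)}\Big)=O\Big(\frac{(q+1)Jn\Lambda}{\gamma}+\sqrt{J\lambda nT\Lambda}\Big).$$

*Type II.* Here $0<\phi_t\le1$. Assign the round to the integer $j\ge1$ with $2g_j<\phi_t\le4g_j$. It costs at most $8g_j$, and $g_j\ge\gamma/8$.

If $L_j>T$, then $g_j=O(\sqrt{Jn\Lambda/T})$, so all such rounds together cost $O(\sqrt{JnT\Lambda})$. Otherwise level $j$ exists. Unless $t$ is among the last $2L_j$ rounds of its piece, the next block of level $j$ is full and lies in the same piece. That block is exposed, because the deficit is nondecreasing.

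By (6), the expected number of rounds assigned to $j$ is thus $O(L_j(Q_j+2q+1))=O(L_jQ_j)$. By (7), these rounds cost

$$O\Big(\sum_{j:\,g_j\ge\gamma/8}\frac{JQ_jn\Lambda}{g_j}\Big)=O\Big(\frac{qJn\Lambda}{\gamma}+J^{3/2}\sqrt{\lambda nT\Lambda}\Big).$$

Since $J$ and $\Lambda$ are $O(\log T)$, the theorem follows. ∎

## 5 Covering Classifiers

We now construct small families of classifiers in which some member covers the instance and fires rarely.

### 5.1 Arbitrary concept classes

Fix $\mathcal F$, $k$ and $m$. A *history* is a finite sequence of entries $(x,z)\in\mathcal X\times\{0,1\}$. An entry is *marked* if $z=1$. A history is *feasible* if some concept is non-null on all its entries, is $+1$ on at most $k$ entries, and is $-1$ on at most $m$ marked entries. Deleting entries or marks preserves feasibility. We write $h(x,z)$ for $h$ followed by $(x,z)$.

**Definition 3.** If $a=0$ or $b=0$, a history is *$(a,b)$-rich* if it is feasible. For $a,b\ge1$, a history $h$ is *$(a,b)$-rich* if there is a context $x$ such that $h(x,0)$ is $(a-1,b)$-rich and $h(x,1)$ is $(a,b-1)$-rich. For an integer $w\ge0$, the *diameter with $w$ misses* is

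$$D(w)=D_{\mathcal F,k,m}(w)=\sup\{a:\text{the empty history is }(a,w+1)\text{-rich}\}.$$

We need two properties.

- **(P1)** An $(a,b)$-rich history is feasible, and it is $(a',b')$-rich for all $a'\le a$ and $b'\le b$. Both facts follow by induction.
- **(P2)** If $D(w)\ge1$, following marked branches gives a feasible history of $w+1$ marked entries. Conversely, a feasible history of $s$ marked entries makes the empty history $(a,b)$-rich whenever $a+b-1\le s$: present its contexts in order.

In particular, $D(w)=0$ for $w\ge k+m$.

**Claim 1.** *If $D(w)<\infty$, there is a family of at most $(T+1)^w$ classifiers such that every $(k,m)$-instance is covered by a member that fires at most $D(w)+w$ times.*

*Proof.* For a set $S$ of rounds, define a classifier with state $(h,a,b)$. Initially $h$ is empty, $a=D(w)+1$ and $b=w+1$. If $a$ or $b$ reaches zero, it never fires again. Otherwise it acts as follows in round $t$.

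1. If $h(x_t,1)$ is $(a,b-1)$-rich, it fires and moves to $(h(x_t,0),a-1,b)$.
2. If not, and $t\in S$, it fires and moves to $(h(x_t,1),a,b-1)$.
3. Otherwise it does nothing.

The family consists of the classifiers with $|S|\le w$.

Given a $(k,m)$-instance, first let $S$ be the set of all its events. Then $h$ is always feasible. Initially $h$ is not $(a,b)$-rich, and by Definition 3 each rule preserves this. So $a$ and $b$ never reach zero. The classifier therefore fires at every event, using rule 1 at most $D(w)$ times and rule 2 at most $w$ times. Shrinking $S$ to the rounds in which rule 2 was used leaves the execution unchanged. ∎

**Claim 2.** *If $m=0$ and $k,d_{\mathcal F}\ge1$, then $d_{\mathcal F}\le D(0)\le k\,d_{\mathcal F}$ and $D(w)\ge k-w$.*

*Proof.* The empty history is $(a,1)$-rich exactly when there are contexts $y_1,\dots,y_a$ with the following property. For each $j$, some $f_j$ is non-null on $y_1,\dots,y_j$, is $+1$ on $y_j$, and is $+1$ on at most $k-1$ earlier terms. This gives $D(0)\ge d_{\mathcal F}$.

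For the upper bound we use the bucketing argument of [16]. Keep $k$ lists, and append each $y_j$ to a list on which $f_j$ is everywhere $-1$. Such a list exists, and no list can grow longer than $d_{\mathcal F}$.

Finally, take a context on which some concept is positive. Then $k$ marked copies of it form a feasible history, and (P2) gives $D(w)\ge k-w$. ∎

### 5.2 Littlestone classes and hyperplanes with margin

The *Littlestone dimension* $\ell$ is the supremum of the depths of complete binary trees of contexts in which the $\pm1$ labels along each path are realized by a concept. It equals the optimal mistake bound of a deterministic online learner on sequences labeled $\pm1$ by a concept [12]. This remains true when concepts may take the value $\mathtt{null}$ [20].

**Claim 3.** *If $\ell<\infty$, then for each $m$ there is a family of at most $(T+1)^{\ell+m}$ classifiers such that, for all $k$, every $(k,m)$-instance is covered by a member that fires at most $k+m$ times.*

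*Proof.* We follow [14]. For sets $S,S'$ of rounds with $|S|\le\ell$ and $|S'|\le m$, simulate the optimal learner. Give it its own prediction as the label, reversed in the rounds of $S$. Fire when this label is $+1$ or the round is in $S'$. To cover an instance with concept $f$, let $S$ be the learner's mistakes on the labels $f(x_t)$, and let $S'$ be the events missed by $f$. ∎

Consider hyperplanes with margin $\delta$ on the unit ball of $\mathbb R^d$. A unit vector $\nu$ and an offset $\beta\in[-1,1]$ define the concept that is $+1$ if $\nu\cdot x+\beta\ge\delta$, is $-1$ if $\nu\cdot x+\beta<-\delta$, and is null otherwise. The vectors $(x,1)$ and $(\nu,\beta)$ have norm at most $\sqrt2$, so the perceptron makes at most $4/\delta^2$ mistakes [19]. Thus $\ell\le4/\delta^2$ in every dimension.

In contrast, $d_{\mathcal F}=e^{\Omega(d)}$ for $\delta=1/4$. Take $e^{\Omega(d)}$ unit vectors $y_j$ with pairwise inner products below $1/2$, and define $f_j$ by $\nu=y_j$ and $\beta=-3/4$.

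## 6 Guarded Tests

We turn to the subroutine behind (2). The term $k/\epsilon^2$ in (1) comes from tests that are interrupted by an event, which are charged their full length. We avoid this by running a second algorithm alongside each test and abandoning the test if it falls behind.

Let $H=\lceil65\Lambda/\epsilon^2\rceil$ and $N=nH$, so that $L=2N$ and $4r(H)<\epsilon/2$.

> **Algorithm 2** (a guarded test, lasting $L$ rounds).
>
> 1. In odd rounds play the *guard*: a fresh copy of EXP3.S tuned for $N$ rounds and one switch. It sees only these rounds.
> 2. In even rounds play the *tester*, a form of successive elimination [17] that uses only its own samples. In sweep $h=1,\dots,H$ it plays each surviving arm once. It then removes every arm whose average is more than $\epsilon/2+2r(h)$ below the best surviving average.
> 3. After each play of the tester, *abort* it if the guard's total clicks exceed its own by more than $3\epsilon N$.
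> 4. Once the tester has finished or been aborted, each even round repeats the preceding arm.
> 5. Output the set $G^-$ of removed arms and the set $G^+$ of survivors within $2r(H)$ of the best surviving average. After an abort, output two empty sets.

On a stationary interval, call the output *accurate* if both of the following hold:

- $G^+$ contains all optimal arms, and only arms with gap below $\epsilon/2$;
- $G^-$ contains all arms with gap at least $\epsilon$, and only arms with gap above $\epsilon/2$.

**Theorem 2.** *Let $L\le T$. On a stationary interval, a guarded test is accurate with probability at least $1-T^{-4}$. On an interval with at most one event, its regret is $O(\frac n\epsilon\log T)$.*

*Proof.* Suppose the interval is stationary. Except with probability $2NT^{-6}\le T^{-5}$, every average computed after a sweep $h$ is within $r(h)$ of its mean. Then removed arms have gap above $\epsilon/2$, so optimal arms survive. Survivors of sweep $h$ have gap at most $\epsilon/2+4r(h)$. If the tester is not aborted, $G^+$ contains the optimal arms and only arms with gap at most $4r(H)$. The output is then accurate.

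The gaps of the tester's plays sum to at most

$$n\big(1+\epsilon H/2+8Hr(H)\big)\le2\epsilon N.$$

So an abort requires the click difference to exceed the sum of its conditional means by $\epsilon N$ at some time. By the maximal Azuma–Hoeffding inequality over $2N$ clicks, this has probability at most $e^{-\epsilon^2N}\le T^{-5}$. This proves the first statement.

Now allow one event. The odd rounds have regret $O(\sqrt{nN\log T})=O(\frac n\epsilon\log T)$. Number the rounds from $1$, let $X_t$ be the clicks, and let $\kappa$ be the number of plays of the tester. Whether $s\le\kappa$ is known before round $2s-1$, so

$$\mathbb E\sum_{s\le\kappa}\big(p_{2s-1}(i_{2s-1})-p_{2s}(i_{2s})\big)=\mathbb E\sum_{s\le\kappa}(X_{2s-1}-X_{2s})\le3\epsilon N+1.$$

If round $2s$ is not an event, then $\Delta_{2s}(i_{2s})-\Delta_{2s-1}(i_{2s-1})$ equals the summand on the left for $s\le\kappa$, and is zero for $s>\kappa$. The event adds at most $1$. The regret of the even rounds thus exceeds that of the odd rounds by at most $3\epsilon N+2=O(\frac n\epsilon\log T)$. ∎

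## 7 Upper and Lower Bounds

We begin with the setting of [1].

**Theorem 3.** *There is an algorithm, given $\epsilon$ but not $k$ or $\Delta$, whose regret on every $\epsilon$-regular instance with at most $k$ events is*

$$O\Big(\Big(\frac{k+1}{\Delta}+\frac{k+1+d_{\mathcal F}}{\epsilon}\Big)\,n\log T\Big).$$

*For $k\ge1$ and $\Delta\le\epsilon$, this is (2).*

*Proof.* If $L>T$, there is at most one event and EXP3.S suffices. So assume $L\le T$.

*The algorithm.* Keep a set $Y$ of contexts, initially empty. As in [1], call round $t$ *positive* if some concept is $+1$ on $x_t$ and $-1$ on all of $Y$. This is evaluated in every round, including during tests. A test is *flagged* if it contains a positive round.

Start a guarded test in round $1$. Whenever no test is running, start one if the round is positive or immediately follows a flagged test. Number the tests $B_1,B_2,\dots$, with outputs $G_j^\pm$. All other rounds go to a copy of UCB1, which is paused during tests.

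If $B_j$ is flagged, judge it when $B_{j+1}$ ends. If $j\ge2$ and $G^+_{j-1}\cap G^-_{j+1}=\emptyset$, *accept* $B_j$ and add its contexts to $Y$. Otherwise *reject* it and replace UCB1 by a fresh copy.

*Safety.* With probability at least $1-T^{-3}$, all completed stationary tests are accurate. Assume this holds.

Suppose a judged test $B_j$ with $j\ge2$ contains an event $t$, and all events up to the end of $B_{j+1}$ were positive. Those events all lie in flagged tests. The test $B_{j+1}$ is adjacent to $B_j$, so by the spacing assumption $t$ is the only event in their union. If $B_{j-1}$ contained an event, it would be flagged and hence adjacent to $B_j$, again violating the spacing. So $B_{j-1}$ ran under $p_{t-1}$ and $B_{j+1}$ under $p_t$. The arm in Definition 2 then lies in $G^+_{j-1}\cap G^-_{j+1}$, and $B_j$ is rejected.

Now suppose some event is not positive, and take the first. The true concept must be $+1$ on a member of $Y$, so a test containing an event was accepted earlier. This contradicts the previous paragraph. Hence every event is positive, and every judged test with an event is rejected. In particular, no copy of UCB1 is played after an event that follows its creation.

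*Counting tests.* If $j\ge2$ and none of $B_{j-1},B_j,B_{j+1}$ contains an event, all three run under the same vector. Accuracy then gives $G^+_{j-1}\cap G^-_{j+1}=\emptyset$. So at most $3k+1$ tests are rejected, and at most $3k+2$ copies of UCB1 are used.

Choose the context of one positive round from each accepted test. The contexts of an accepted $B_j$ enter $Y$ before $B_{j+2}$ starts. The chosen contexts with even $j$ therefore form a sequence as in the definition of $d_{\mathcal F}$, and so do those with odd $j$. Thus at most $2d_{\mathcal F}$ tests are accepted.

At most two flagged tests remain unjudged at the horizon, and every unflagged test except $B_1$ follows a flagged one. So there are at most $4d_{\mathcal F}+6k+7$ tests.

*Regret.* Conditionally on the past, each test has regret $O(\frac n\epsilon\log T)$ by Theorem 2. A test cut short by the horizon costs no more than its stationary continuation would. Each copy of UCB1, counted until the first event after its creation, has conditional regret $O(\frac n\Delta\log T)$. Neither bound assumes accuracy. Sum them over the first $4d_{\mathcal F}+6k+7$ tests and the first $3k+2$ copies. This accounts for every round, except with probability $T^{-3}$. ∎

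Combining Sections 4 and 5 gives bounds that need no regularity.

**Theorem 4.** *For every class $\mathcal F$, there is one algorithm, not given $k$, $m$ or $\Delta$, whose regret on every $(k,m)$-instance satisfies both*

$$R=O\Big(\min_{w\ge1}\Big\{D(w)\frac n\Delta\log^2T+\sqrt{nwT}\,\log^{5/2}T\Big\}\Big),\tag{8}$$

$$R=O\Big(k\frac n\Delta\log^2T+\sqrt{n(\ell+m+1)T}\,\log^{5/2}T\Big).\tag{9}$$

*Given $k$ and $m$, another algorithm has regret $O\big((D(0)+1)\frac n\Delta\log T\big)$.*

*Proof.* Run BWP with the following pool. Divide weight $1/2$ equally among the families of Claim 1, over all $(k,m,w)\in\{0,\dots,T\}^3$ with $D_{\mathcal F,k,m}(w)<\infty$. If $\ell<\infty$, divide the other half among the families of Claim 3 for $0\le m\le T$. Use uniform weights within each family.

Suppose a covering classifier has $q\le q_0+w$ and $\lambda=O(w\log T)$, where $w\ge1$. Take $\gamma=\max(\Delta,\sqrt{nw/T})$. Then

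$$R\le R^\gamma+\sqrt{nwT},\qquad\frac{(q+1)n}\gamma\le q_0\frac n\Delta+2\sqrt{nwT}.$$

Theorem 1 now gives $R=O(q_0\frac n\Delta\log^2T+\sqrt{nwT}\log^{5/2}T)$.

Claim 1 provides $q_0=D(w)$ for $1\le w\le T$, and (8) is trivial for larger $w$. Claim 3 provides $q_0=k$ with $w=\ell+m+1$, which gives (9).

For $w=0$, Claim 1 gives a single classifier. Restarting UCB1 whenever it fires proves the last statement. ∎

We now give matching lower bounds. They hold even for algorithms that know all the parameters. Both use blocks of rounds, as in [1], together with a standard change of measure that is proved in Appendix A.

**Claim 4.** *Fix an algorithm, an initial part of an instance, and the contexts of the next $\theta$ rounds. Let $\mathrm{reg}(p)$ be the regret in these rounds when their vector is $p$. Let $0<g\le1/8$. Suppose $p$ has one arm at $\frac12+g$, has $n'\ge1$ arms at $\frac12$, and has all other arms below $\frac12$. Then raising a suitable one of the $n'$ arms to $\frac12+2g$ gives a vector $p'$ with*

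$$\mathrm{reg}(p)+\mathrm{reg}(p')\ge\frac{g\theta}4\exp\Big(-\frac{16g\,\mathrm{reg}(p)}{n'}\Big).$$

**Theorem 5.** *Let $\mathcal F$ have a neutral context and $1\le d_{\mathcal F}<\infty$. Let $n\ge3$, $k\ge1$, $\Delta\le\epsilon\le1/16$ and $\sqrt T\ge n(k+d_{\mathcal F})^2\Delta^{-2}\ln T$. Every algorithm has regret*

$$\Omega\Big(\Big(\frac k\Delta+\frac{d_{\mathcal F}}\epsilon\Big)\,n\log T\Big)$$

*on some $\epsilon$-regular instance with at most $k$ events and nonzero gaps at least $\Delta$.*

*Proof.* Let $\bar R$ be the algorithm's worst-case regret on these instances. Let $y_j$ and $f_j$, for $j\le d_{\mathcal F}$, witness the diameter.

We use two base instances. Each has blocks $0,1,\dots,s$ of length $\theta=\lfloor T/(s+1)\rfloor\ge T/(4s)$. Leftover rounds keep the last vector, and unspecified contexts are neutral.

*(a)* Let $s=k$ and $g=\Delta$. Blocks $1,\dots,s$ begin with $y_1$. Arms $1$ and $2$ have means $\frac12+g$ and $\frac14$, exchanged at the start of each of these blocks. The other $n'=n-2$ arms have mean $\frac12$. The concept is $f_1$. The condition on $T$ gives $\theta\ge2L$, so the instance is regular.

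*(b)* If $d_{\mathcal F}\ge2$, let $s=d_{\mathcal F}-1$ and $g=2\epsilon$. Block $j\ge1$ begins with $y_j$. Throughout, one arm has mean $\frac12+g$ and the other $n'=n-1$ have mean $\frac12$. The concept is $f_{d_{\mathcal F}}$.

In either case, some block $j\ge1$ has regret at most $\bar R/s$. From the start of that block on, use the vector $p'$ of Claim 4. Make all contexts after the block's first round neutral. The new instance is again regular with nonzero gaps at least $\Delta$, with concept $f_1$ in (a) and $f_j$ in (b). Hence

$$2\bar R\ge\frac{g\theta}4\exp\Big(-\frac{16g\bar R}{sn'}\Big).$$

If $\bar R<sn'\ln T/(32g)$, this yields $\bar R\ge g\sqrt T/(32s)\ge sn\ln T/(32g)$, a contradiction. So $\bar R\ge sn'\ln T/(32g)$ in both cases, which gives the two terms. When $d_{\mathcal F}=1$, the first term dominates the second. ∎

**Theorem 6.** *Let $\mathcal F$ have a neutral context, let $\Delta\le1/40$ and $T\ge1600\,n(k+m)$, and suppose the quantity $\Phi$ in (3) is positive. The minimax regret over $(k,m)$-instances with nonzero gaps at least $\Delta$ is $\Omega(\Phi)$ and $O(\Phi\log^{5/2}T)$.*

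*Proof.* The upper bound follows from Theorem 4, since $D(0)\ge1$ when $\Phi>0$.

For the lower bound, note that $D(k+m)=0$. So $\Phi>0$ implies $k+m\ge1$, and

$$40n\le\min(n/\Delta,\sqrt{nT})\le\Phi\le\sqrt{n(k+m)T}\le T/40.$$

*Parameters.* Put

$$w=\Big\lfloor\frac{\Phi^2}{4nT}\Big\rfloor,\quad a_0=\Big\lceil\frac{\Phi\Delta}{2n}\Big\rceil,\quad b=\Big\lceil\frac{w+1}2\Big\rceil,\quad a=\max(a_0,b),\quad g=\frac{2na}\Phi.$$

Since $\sqrt{nwT}\le\Phi/2$, the definition of $\Phi$ gives $D(w)\ge a_0\ge1$. The empty history is $(a,b)$-rich. This follows from (P1) if $a=a_0$, and from (P2) if $a=b$, because $2b-1\le w+1$. Also

$$\Delta\le g\le\Delta+\frac{2n}\Phi+\frac\Phi{2T}<\frac18.$$

Thus $a=g\Phi/(2n)\le T/2$, and $\theta=\lfloor T/(2a)\rfloor$ is at least $T/(4a)$. Let $p=(\frac12+g,\frac12,\dots,\frac12)$.

*Construction.* Follow the recursion in Definition 3 from the empty history. Each step supplies a context $x$. Append a block of $\theta$ rounds, with first context $x$ and the others neutral. Choose its vector and the branch by the first rule that applies.

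1. If the previous block used rule 3, use $p$ and take the branch $(x,1)$.
2. If $\mathrm{reg}(p)\ge(n-1)/(16g)$, use $p$ and take the branch $(x,0)$.
3. Otherwise, by Claim 4, one of $p$ and $p'$ has regret at least $g\theta/(8e)$. Use it and take the branch $(x,1)$.

Stop after $a$ unmarked or $b$ marked entries. This takes fewer than $2a$ blocks. Fill the remaining rounds with the last vector and neutral contexts.

The choices depend only on expected regrets, so the instance is fixed in advance. Events occur only at marked entries, and the final history is feasible. We have therefore built a $(k,m)$-instance, and its nonzero gaps are at least $g\ge\Delta$.

*Regret.* If there are $a$ unmarked entries, the regret is at least $a(n-1)/(16g)\ge\Phi/64$. If there are $b$ marked entries, at least half of them come from rule 3. The regret is then at least

$$\frac b2\cdot\frac{g\theta}{8e}\ge\frac{(w+1)nT}{64e\,\Phi}\ge\frac{\Phi}{256e}.\qquad∎$$

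As a consequence, concept classes fall into three kinds.

**Corollary 1.** *Fix $n$, $\Delta\le1/40$, and a class with a neutral context and $d_{\mathcal F}\ge1$. Let $1\le k\le T/(1600n)$. Up to factors polylogarithmic in $T$ and constants depending on $n$, $\Delta$ and $\mathcal F$, the minimax regret over $(k,0)$-instances is*

$$\begin{cases}k&\text{if }d_{\mathcal F}<\infty,\\ k+\sqrt T&\text{if }d_{\mathcal F}=\infty\text{ and }\ell<\infty,\\ \sqrt{kT}&\text{if }\ell=\infty.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 4, using respectively $D(0)\le kd_{\mathcal F}$, the bound (9), and $D(k)=0$.

For the lower bounds we apply Theorem 6. By Claim 2, $D(w)\ge k-w$, so $\Phi=\Omega(k)$. If $d_{\mathcal F}=\infty$, then $D(0)=\infty$, so $\Phi\ge\sqrt{nT}$. If $\ell=\infty$, take arbitrarily deep Littlestone trees and mark their positive branches. Every path with at most $k$ marks is feasible. So $D(w)=\infty$ for all $w<k$, and $\Phi=\sqrt{nkT}$. ∎

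## 8 Future Work

Theorem 6 leaves a factor $\log^{5/2}T$, part of which comes from sharing rounds among levels. Its hard instances need not be regular. For regular instances, Theorems 3 and 5 settle the long-horizon regime, but we do not have a characterization at all horizons.

The pools in Section 5 can be very large. It would be useful to attain (9) for hyperplanes in time polynomial in $n$, $T$, $d$ and $1/\delta$. Our analysis also uses that the instance is fixed in advance, and it does not cover contexts that react to the results displayed.

## A Details for the proofs of Theorems 5 and 6

*Proof of Claim 4.* Under $p$, one of the $n'$ arms is played at most $\mathrm{reg}(p)/(n'g)$ times in expectation during the $\theta$ rounds. Raise this arm to obtain $p'$.

Let $P$ and $P'$ be the two laws of the interaction through the end of these rounds. They differ only in that arm's clicks during these rounds. Each such click has relative entropy $-\frac12\ln(1-16g^2)\le16g^2$. By the chain rule,

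$$\mathrm{KL}(P\|P')\le16g\,\mathrm{reg}(p)/n'.$$

Let $E$ be the event that the best arm of $p$ is played in at most half of the $\theta$ rounds. Then $\mathrm{reg}(p)\ge\frac{g\theta}2P(E)$ and $\mathrm{reg}(p')\ge\frac{g\theta}2P'(E^c)$. The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Combining these bounds proves the claim. ∎
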